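# Nonlinear Equality Constraints Whose Barrier Flows Generate a Lie Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithmic barrier of a compact convex set induces affine-scaling vector fields and a centering vector field on any manifold of equality constraints. We determine when these fields generate a finite-dimensional Lie algebra. The barrier is assumed to have a positive definite Hessian, and the manifold to be smooth, connected and closed in the interior of the set. The algebra is finite-dimensional exactly when, in suitable coordinates on the affine hull, the Legendre transform maps the manifold onto a cylinder over a symmetric R-space and preserves its tangent spaces. The manifold is then a product of a convex set, ovaloids and symmetric R-spaces. On it, every local maximum of a linear cost is global, and almost every affine-scaling trajectory approaches the optimal value. If the inequality constraints are linear, only linear equality constraints qualify.

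**Key words:** affine scaling, nonlinear equality constraints, Legendre transform, symmetric R-spaces, Hamiltonian systems

## 1 Introduction

The subject of this paper is the problem

$$\langle c,x\rangle\to\max, \tag{1.1}$$

$$\chi_i(x)=0,\quad i=1,\dots,r, \tag{1.2}$$

$$f_j(x)\ge 0,\quad j=1,\dots,m,\quad x\in R^n. \tag{1.3}$$

The smooth concave functions $f_j$ define a compact set. The equations 1.2 may be nonlinear, and define a smooth connected manifold $M$ in its interior. We suppose that the barrier $F=-\sum\ln f_j$ has a positive definite Hessian, which gives a Riemannian metric on $M$. The gradients of the penalty functions $\beta\langle c,x\rangle-F(x)$ are then combinations of two kinds of fields: the affine-scaling fields $V_c=\operatorname{grad}\langle c,x\rangle$ and the centering field $Z=\operatorname{grad}F$. In linear programming such combinations give the usual interior-point search directions [9].

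For linear equality constraints, Faybusovich [7] showed that the Legendre transform $\nabla F$ straightens all the fields $V_c$ at once, and that together they form a completely integrable Hamiltonian system. The flows of $V_c$ become translations, and the flow of $Z$ becomes a dilation. See [2] for linear programming, and [1], [12] for later work on commuting gradient flows. The concluding section of [7] leaves open what can be done with nonlinear equality constraints.

For such constraints the fields $V_c$ no longer commute. We therefore ask: *for which equality constraints do the fields $V_c$ and $Z$ still generate a finite-dimensional Lie algebra?* Equivalently, when do all barrier flows belong to one Lie transformation group? In the formalism of [7], this asks when the action variables and the generator of dilations close up under the constrained Poisson bracket. We have not found the question in the literature. Under the assumptions above we answer it completely (Theorem 2.3), and we describe the resulting feasible sets and their phase portraits (Section 4).

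The nonlinear examples come from symmetric R-spaces, such as spheres, Grassmannians and rotation groups. It is classical that the gradient flows of height functions on these spaces belong to a noncompact Lie group. See Takeuchi and Kobayashi [15], and also [3]. Dynnikov and Veselov [4] integrate these flows explicitly. Our contribution is the converse. The closest characterizations known to us, by Nagano [13] and Ferus [8] (see also [6]), start from a manifold that already has symmetries. Here the metric comes from an arbitrary barrier of the above type, it need have no isometries, and $M$ need not be compact. Grading a Lie algebra of vector fields by an Euler field is a standard device (cf. [11]), and building a Cartan decomposition from reflections follows the pattern of [8], [6].

## 2 Dynamical Systems on a Constraint Manifold

Let $Q$ be the set 1.3, and let $int(Q)$ be the set where all $f_j$ are positive. On $int(Q)$ put

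$$F=-\sum_{j=1}^m\ln f_j,\qquad \psi=\nabla F,\qquad \gamma=\nabla^2F. \tag{2.1}$$

These signs are opposite to those of [7]. Our standing assumptions are as follows.

* The $f_j$ are concave and $C^\infty$, $Q$ is compact, $int(Q)\neq\emptyset$, and $\gamma$ is positive definite on $int(Q)$.
* $M$ is a connected $C^\infty$ submanifold of $int(Q)$, of positive dimension and without boundary, and is closed in $int(Q)$.

After replacing $R^n$ by the affine hull of $M$, we may also assume that $M$ lies in no hyperplane.

Each function $F-\langle c,\cdot\rangle$ has compact sublevel sets on $M$. The map $\psi$ is a diffeomorphism of $int(Q)$ onto $R^n$ [7, Proposition 2.1]. Concavity and the Cauchy inequality give

$$\langle\psi(x),\xi\rangle^2\le m\langle\gamma(x)\xi,\xi\rangle. \tag{2.2}$$

Give $M$ the metric $g(\xi,\eta)=\langle\gamma(x)\xi,\eta\rangle$, and let $V_c$ and $Z$ be the gradients of $\langle c,x\rangle$ and $F$ on $M$. Write $\nu_x=(T_xM)^\perp$ for the Euclidean normal space. For $\xi\in T_xM$ the definitions give

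$$V_c(x)=0\iff c\in\nu_x,\qquad V_{\gamma(x)\xi}(x)=\xi,\qquad Z(x)=V_{\psi(x)}(x). \tag{2.3}$$

Consequently,

$$d\psi(V_c(x))=\gamma(x)V_c(x)\ \text{ is the projection of $c$ onto $\gamma(x)T_xM$ along $\nu_x$}. \tag{2.4}$$

Let $L$ be the linear span of $Z$ and all $V_c$. Let $\mathfrak g$ be the Lie algebra generated by $L$ under the bracket $[X,Y]=DY\,X-DX\,Y$.

**Definition 2.1** The manifold $M$ is *integrable* (relative to $F$) if $\dim\mathfrak g<\infty$.

**Proposition 2.2** *The fields $V_c$ and $Z$ are complete.*

**Proof:** By 2.2, $|\dot F|\le\sqrt m\,\|\dot x\|_g$ along any curve in $M$. In particular $\|Z\|_g\le\sqrt m$. Along $V_c$, the integral $\int\|\dot x\|_g^2\,dt$ is an increment of the bounded function $\langle c,x\rangle$. In both cases $F$ is bounded on bounded time intervals, so the trajectory stays in a compact subset of $M$ during such an interval. ∎

We now describe the model spaces. For the Lie theory used in this paper, see [10]. Let $\mathfrak s$ be a real semisimple Lie algebra with Killing form $\kappa$. Call $e\in\mathfrak s$ a *grading element* if $(\operatorname{ad}e)^3=\operatorname{ad}e$ and $e$ has a nonzero component in every simple ideal. Then

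$$\mathfrak s=\mathfrak s_{-1}\oplus\mathfrak s_0\oplus\mathfrak s_1,$$

where $\mathfrak s_j=\mathfrak s_j(e)$ is the $j$-eigenspace of $\operatorname{ad}e$. We write $Y_j$ for the components of $Y\in\mathfrak s$. The following facts are standard.

* The subspaces $\mathfrak s_{\pm1}$ are abelian, isotropic and dual to each other under $\kappa$. Moreover, $\mathfrak s_0=[\mathfrak s_{-1},\mathfrak s_1]$.
* The map $\sigma_e=1-2(\operatorname{ad}e)^2$ is an involutive automorphism.
* The subalgebra $\mathfrak q(e)=\mathfrak s_0\oplus\mathfrak s_1$ is parabolic. Its conjugates under inner automorphisms form a compact manifold $\mathcal F$ of dimension $\dim\mathfrak s_{-1}$.

For grading elements $e,e'$ we have

$$\mathfrak q(e')=\mathfrak q(e)\ \Longrightarrow\ e'-e\in\mathfrak s_1(e). \tag{2.5}$$

Indeed, both lie in $\mathfrak q(e)$ and act as $-1$ on $\mathfrak s/\mathfrak q(e)$. Hence $(e'-e)_0$ commutes with $\mathfrak s_{-1}$, by duality with $\mathfrak s_1$, and so with $\mathfrak s$.

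Suppose that $\mathfrak s=\mathfrak k\oplus\mathfrak p$ is a Cartan decomposition, with involution $\theta$, and that $e\in\mathfrak p$. Give $\mathfrak p$ the scalar product $\kappa$, and let $K$ be the connected group generated by $\operatorname{ad}\mathfrak k$. The orbit $S=Ke\subset\mathfrak p$ is called a (standardly embedded) *symmetric R-space*. We allow $\mathfrak s=0$, in which case $S$ is a point.

The map $s\mapsto\mathfrak q(s)$ is a diffeomorphism of $S$ onto $\mathcal F$. The orthogonal projection of $\mathfrak p$ onto $T_sS$ is $\pi_s=(\operatorname{ad}s)^2$, and the reflection $1-2\pi_s$ preserves $S$ [15], [8]. For $b\in\mathfrak p$, the solution of $\dot s=\pi_sb$ is given by

$$\mathfrak q(s(t))=e^{t\operatorname{ad}b}\,\mathfrak q(s(0)). \tag{2.6}$$

To check this, note that $b$ is congruent modulo $\mathfrak q(s)$ to $[b,s]\in\mathfrak k$, and that $[[b,s],s]=\pi_sb$. In the chart $Y\mapsto e^{\operatorname{ad}Y}\mathfrak q(e)$, $Y\in\mathfrak s_{-1}$, the flow 2.6 is the Riccati equation

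$$\dot Y=b_{-1}+[b_0,Y]+\tfrac12[Y,[Y,b_1]]. \tag{2.7}$$

For example, $\mathfrak{so}(k,1)$ gives a sphere, $\mathfrak{sl}(k,R)$ gives translates of the manifolds of orthogonal projectors of fixed rank, and $\mathfrak{so}(k,k)$ gives the group $SO(k)$.

**Theorem 2.3** *Under the standing assumptions, $M$ is integrable if and only if the following holds after a linear change of variables. There are an orthogonal decomposition $R^n=U\oplus\mathfrak p$, a symmetric R-space $S\subset\mathfrak p$ and a vector $c_0$ such that*

$$\psi(M)=c_0+U+S,\qquad \gamma(x)T_xM=T_xM\quad\text{for all }x\in M. \tag{2.8}$$

*In that case, in the coordinates $(u,s)\in U\times S$ defined by $\psi(x)=c_0+u+s$,*

$$V_{a+b}=(a,\pi_sb)\quad(a\in U,\ b\in\mathfrak p),\qquad Z-V_{c_0}=(u,0). \tag{2.9}$$

**Proof of sufficiency:** If 2.8 holds, the projection 2.4 is the orthogonal projection onto $U\oplus T_sS$. This gives the formula for $V_{a+b}$. The formula for $Z$ follows from 2.3 and $\pi_ss=0$. By 2.6, all these fields belong to the product of two actions: that of the affine group on $U$, and that of the adjoint group of $\mathfrak s$ on $S$. ∎

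The situation of [7] is the case where $S$ is a point. Necessity is proved in the next section.

## 3 The Structure of the Lie Algebra

Throughout this section $M$ is integrable. We use the following theorem of Palais [14, Chapter IV]. A finite-dimensional Lie algebra generated by complete vector fields is the algebra of infinitesimal generators of a smooth effective action of a connected Lie group.

Let $G$ be this group for $\mathfrak g$. It is transitive, because the $V_c$ span every tangent space. Thus $M$ has an analytic structure in which all fields of $\mathfrak g$ are analytic. The group acts on $\mathfrak g$ by push-forward, with $(\exp X)_*=e^{-\operatorname{ad}X}$.

Let $\mathfrak h_p$ be the subalgebra of fields vanishing at $p\in M$, and put $L_p=L\cap\mathfrak h_p$. A field $X\in L_p$ is a gradient, so its linear part $DX(p)$ is $g$-self-adjoint. The proof rests on the fields

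$$E_p=Z-V_{\psi(p)}\in L_p,\qquad p\in M. \tag{3.1}$$

The function $F-\langle\psi(p),\cdot\rangle$ is critical at $p$ in the ambient space. Its Hessian on $M$ at $p$ is therefore $g$, and $DE_p(p)=1$. The differential of the map $E:M\to L$ is $dE(\xi)=-V_{\gamma(p)\xi}$, and this field has the value $-\xi$ at $p$. Hence

$$L=L_p\oplus dE(T_pM). \tag{3.2}$$

**Lemma 3.1** *The operator $\operatorname{ad}E_p$ is diagonalizable on $\mathfrak g$, with integer eigenvalues $\ge-1$. The eigenspaces with nonnegative eigenvalues add up to $\mathfrak h_p$. For every $X\in L$, the spectrum of $\operatorname{ad}X$ is real.*

**Proof:** For $j\ge-1$ let $\mathfrak g^j$ consist of the fields whose Taylor series at $p$ has no terms of degree $\le j$. By analyticity and finite dimension, $\mathfrak g^j=0$ for large $j$. The quotient $\mathfrak g^j/\mathfrak g^{j+1}$ is a space of homogeneous polynomial fields of degree $j+1$. An element of $\mathfrak h_p$ acts on it by the bracket with its linear part. In particular $E_p$ acts as the scalar $j$, which proves the first two assertions.

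The same description shows that elements of $L_p$ have real spectrum. Each field $Z-V_c$ has a zero, namely a minimum point of $F-\langle c,\cdot\rangle$ on $M$. Scalar multiples of these fields are dense in $L$, and the last assertion follows. ∎

**Lemma 3.2** *Let $A,B$ be real square matrices such that $A+tB$ has real spectrum for all real $t$. If $N$ is the nilpotent part of $A$, then $\operatorname{tr}NB=0$.*

**Proof:** Choose a real polynomial $P$ that agrees with $(z-\lambda)^2$ to a sufficiently high order at each eigenvalue $\lambda$ of $A$. Then $\operatorname{tr}P(A+tB)$ is nonnegative for small $t$ and vanishes at $t=0$. Its derivative at $0$ is $\operatorname{tr}P'(A)B=2\operatorname{tr}NB$. ∎

Let $\mathfrak r$ be the radical of $\mathfrak g$, and put $\mathfrak n=[\mathfrak g,\mathfrak r]$. Elements of the ideal $\mathfrak n$ are ad-nilpotent. Delete from $\mathfrak g/\mathfrak r$ the simple ideals on which $E_p$ acts trivially. They do not depend on $p$, since the eigenvalues are integers and vary continuously. We obtain a semisimple quotient $\mathfrak s=\mathfrak g/\mathfrak i$. Denote the quotient map by a bar.

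The Killing form pairs opposite eigenspaces of $e_p=\bar E_p$, so the only possible eigenvalues of $e_p$ are $0,\pm1$. Thus $e_p$ is a grading element, and $\mathfrak q(e_p)=\bar{\mathfrak h}_p$. The $(-1)$-eigenspace of $E_p$ in $\mathfrak i$ lies in $\mathfrak r$, hence in $[E_p,\mathfrak r]\subset\mathfrak n$. Therefore $\mathfrak i$ and $\mathfrak n$ have the same space of values at $p$:

$$D_p:=\mathfrak i(p)=\mathfrak n(p),\qquad T_pM/D_p\cong\mathfrak s_{-1}\ \text{ via }\ X(p)\mapsto\bar X_{-1}. \tag{3.3}$$

Below, gradings are taken relative to $e_p$.

**Lemma 3.3** *The form $\kappa$ is positive semidefinite on $\bar L$, and $\bar L\cap\mathfrak s_1=0$. The space $\bar L_p$ lies in $\mathfrak s_0$, and its elements are ad-diagonalizable over $R$.*

**Proof:** Semidefiniteness follows from Lemma 3.1. By 3.3, $\bar L$ projects onto $\mathfrak s_{-1}$. Hence

$$y\in\mathfrak s_1,\quad\kappa(y,\bar L)=0\quad\Longrightarrow\quad y=0. \tag{3.4}$$

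An element of $\bar L\cap\mathfrak s_1$ is isotropic. By semidefiniteness it is orthogonal to $\bar L$, so it is zero.

Let $X\in L_p$, so that $\bar X=\bar X_0+\bar X_1$. The action of $\bar X_0$ on $\mathfrak s_{-1}$ is induced by $-DX(p)$, and is therefore diagonalizable over $R$. The same is then true on the dual space $\mathfrak s_1$ and on $\mathfrak s_0=[\mathfrak s_{-1},\mathfrak s_1]$.

Write $\bar X_1=\sum_\mu y_\mu$ with $[\bar X_0,y_\mu]=\mu y_\mu$. Fix $\lambda$ and put $z=\sum_{\mu\ne\lambda}y_\mu/(\lambda-\mu)$. Then

$$\bar X-\lambda e_p=e^{\operatorname{ad}z}(\bar X_0-\lambda e_p)+y_\lambda .$$

The first summand is ad-diagonalizable, the second is ad-nilpotent, and they commute. The left side belongs to $\bar L$. Lemmas 3.1 and 3.2 give $\kappa(y_\lambda,\bar L)=0$, so $y_\lambda=0$ by 3.4. Thus $\bar X_1=0$. ∎

**Proposition 3.4** *There is a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$ with $\mathfrak p=\bar L$. The map $e:p\mapsto e_p$ is a submersion of $M$ onto a symmetric R-space $S\subset\mathfrak p$. Its differential has kernel $D_p$ and satisfies*

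$$de(X(p))=-\pi_{e_p}\bar X,\qquad X\in L. \tag{3.5}$$

**Proof:** *The image is compact.* The map $p\mapsto\mathfrak q(e_p)=\bar{\mathfrak h}_p$ is $G$-equivariant, and $G$ induces all inner automorphisms of $\mathfrak s$. So this map is a submersion onto $\mathcal F$. By 2.5 and Lemma 3.3,

$$e_p\ \text{ is the only grading element in $\bar L$ with parabolic subalgebra }\mathfrak q(e_p). \tag{3.6}$$

Hence $e$ factors through a smooth injective map $\mathcal F\to\bar L$. The $\mathfrak s_{-1}$-component of $de(\xi)$ is the class of $-\xi$ in 3.3. It follows that this injective map is an immersion and that $\ker de=D_p$. Thus $S=e(M)$ is a compact connected submanifold, and its tangent space $P_p=de(T_pM)$ has dimension $\dim\mathfrak s_{-1}$.

Differentiating $(\operatorname{ad}e_p)^3=\operatorname{ad}e_p$ and taking the part of degree zero shows that $P_p\subset\mathfrak s_{-1}\oplus\mathfrak s_1$. By 3.2 and Lemma 3.3,

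$$\bar L=\bar L_p\oplus P_p ,$$

and $\sigma_{e_p}$ acts on the two summands as $1$ and $-1$. In particular it preserves $\bar L$.

*The form $\kappa$ is definite on $\bar L$.* Its null space is invariant under $\sigma_{e_p}$. It meets $\bar L_p$ trivially, since elements of $\bar L_p$ are ad-diagonalizable over $R$. Hence the null space lies in $P_p$ for every $p$. A fixed vector tangent to a compact submanifold at all its points is zero, as one sees by maximizing linear functions. So $\kappa$ is positive definite on $\bar L$.

*The Cartan decomposition.* Put $\mathfrak k=\{A\in\mathfrak s:[A,\bar L]\subset\bar L\}$. Let $K$ be the corresponding connected group of automorphisms, and let $\mathfrak p$ be the span of $S$. By 3.6, $K$ preserves $S$, so $[\mathfrak k,\mathfrak p]\subset\mathfrak p$.

For $Y\in P_p$ put $A=[Y,e_p]$. Then $[A,e_p]=Y$ and $\sigma_{e_p}A=-A$. The derivative of $\sigma_e$ along $S$ in the direction $Y$ is therefore

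$$[\operatorname{ad}A,\sigma_{e_p}]=2(\operatorname{ad}A)\,\sigma_{e_p}.$$

It preserves $\bar L$, so $A\in\mathfrak k$. This shows that $[e_p,\bar L]\subset\mathfrak k$, whence $[\mathfrak p,\mathfrak p]\subset\mathfrak k$. It also shows that the orbits of $K$ in $S$ are open, so $K$ is transitive on $S$.

The subalgebra $\mathfrak k+\mathfrak p$ contains $P_p$ and $[e_p,P_p]$. Hence it contains the projections of $P_p$ to $\mathfrak s_{\pm1}$. Both projections are injective, because $P_p$ is definite and $\mathfrak s_{\mp1}$ is isotropic. By dimension they are onto. Thus $\mathfrak s=\mathfrak k+\mathfrak p$.

The group $K$ acts orthogonally on $\bar L$, which generates $\mathfrak s$. It is therefore bounded in $GL(\mathfrak s)$, and $\kappa$ is negative definite on $\mathfrak k$. Consequently $\mathfrak k\cap\bar L=0$, $\mathfrak p=\bar L$, and $\mathfrak s=\mathfrak k\oplus\mathfrak p$ is a Cartan decomposition.

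Finally, both sides of 3.5 vanish for $X\in L_p$, and both equal $-de(\xi)$ for $X=dE(\xi)$. ∎

We turn to the fibres of $e$. Here the compactness of sublevel sets is used a second time.

**Lemma 3.5** *If $c\in\nu_p$, then $DV_c(p)$ vanishes on $D_p$.*

**Proof:** Let $\mathcal N\subset G$ be the connected subgroup generated by $\mathfrak n$, and put $\Lambda=\mathcal Np$. By 3.3 and Proposition 3.4, $\Lambda$ is a component of a fibre of $e$. So it is a closed submanifold of $M$.

Let $w$ be the exterior product of a basis of $\mathfrak h_p$. The group $\mathcal N$ acts unipotently on the exterior algebra of $\mathfrak g$. The stabilizer of $p$ in $\mathcal N$ preserves the line through $w$, and hence fixes $w$. Therefore

$$W(kp)=k_*w,\qquad k\in\mathcal N,$$

is a well-defined smooth map on $\Lambda$. It is an immersion. Indeed, if $Y\in\mathfrak n$ annihilates $W(q)$, then $Y$ normalizes $\mathfrak h_q$, and so $Y(q)=[Y,E_q](q)=0$.

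If $Y(t)$ is a polynomial curve in $\mathfrak n$, then $W(\exp(Y(t))p)=e^{-\operatorname{ad}Y(t)}w$ is a polynomial in $t$. A polynomial bounded on a half-line is constant. We obtain the following principle.

$(\ast)$ *If $Y(t)\in\mathfrak n$ is polynomial and the curve $\exp(Y(t))p$ stays in a compact subset of $M$ for $t\le0$, then this curve is constant.*

Since $\mathfrak n$ is an ideal, the self-adjoint operator $DV_c(p)$ preserves $D_p$. Suppose that it has an eigenvalue $\lambda\ne0$ there. The field $X=E_p-V_c/\lambda$ vanishes at $p$ and is the gradient of a function $\phi$ with compact sublevel sets. Its linear part is singular on $D_p\cong\mathfrak n/(\mathfrak n\cap\mathfrak h_p)$. Hence some $Y\in\mathfrak n$ with $Y(p)\ne0$ is annihilated by a power of $\operatorname{ad}X$. For every $\tau\in R$,

$$\exp(tX)\exp(\tau Y)p=\exp\big(\tau e^{-t\operatorname{ad}X}Y\big)p .$$

For $t\le0$ this trajectory stays in a sublevel set of $\phi$, so by $(\ast)$ it is constant. Thus the curve $\tau\mapsto\exp(\tau Y)p$ consists of critical points of $\phi$, and lies in one level set. Applying $(\ast)$ again gives $Y(p)=0$, a contradiction. ∎

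Define $\rho:R^n\to\mathfrak p$ by $\rho c=-\bar V_c$, and put $U=\ker\rho$. By 3.1, $e_p=\bar Z+\rho\psi(p)$, so the image of $\rho$ contains all differences of points of $S$. The barycentre of $S$ is a $K$-fixed vector in $\mathfrak p$, hence zero. Therefore $\rho$ is onto. Choosing $c_0$ with $\rho c_0=-\bar Z$, we have

$$e_p=\rho(\psi(p)-c_0). \tag{3.7}$$

**Lemma 3.6** *We have $\psi(M)=c_0+\rho^{-1}(S)$, and $\nu_p$ depends only on $e_p$.*

**Proof:** Let $c(t)\in\nu_{x(t)}$ be a normal field along a curve in $M$. Differentiating $V_{c(t)}(x(t))=0$ gives

$$V_{\dot c}(x)+DV_c(x)\dot x=0. \tag{3.8}$$

Thus $\dot c\in\nu_x$ whenever $DV_c(x)\dot x=0$. A smooth family of subspaces that contains the derivatives of its sections is constant. By Lemma 3.5, $\nu_p$ is therefore constant on each component of a fibre of $e$.

For $a\in U$ we have $V_a\in\mathfrak i$, so $V_a(p)\in D_p$. If $\xi\in D_p$, then $\gamma(p)\xi\in U$ by 3.7, and $V_{\gamma(p)\xi}(p)=\xi$. Hence $a\mapsto V_a(p)$ maps $U$ onto $D_p$, and its kernel $U\cap\nu_p$ has constant dimension.

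Let $a$ belong to this kernel. The operator $DV_a(p)$ has its image in $D_p$, because $[V_a,\mathfrak g]\subset\mathfrak i$. It vanishes on $D_p$ and is self-adjoint, so it is zero. By 3.8, $U\cap\nu_p$ does not depend on $p$. Since $M$ lies in no hyperplane, this space is zero.

Thus $\dim M=\dim U+\dim S$. By 3.7, $\psi(M)$ is an open subset of the connected manifold $c_0+\rho^{-1}(S)$. It is also closed, since $M$ is closed in $int(Q)$ and $\psi$ is a diffeomorphism onto $R^n$. This proves the equality. In particular, the fibres of $e$ are connected. ∎

**Proof of necessity in Theorem 2.3:** Choose a complement to $U$ and identify it with $\mathfrak p$ by means of $\rho$. Use the coordinates $(u,s)$ given by $\psi(x)=c_0+u+s$. By Lemma 3.6, the projection 2.4 has image $U\oplus T_sS$ and depends only on $s$. Together with 3.5 this gives

$$V_a=(a,0),\qquad V_b=(A(s)b,\pi_sb),\qquad a\in U,\ b\in\mathfrak p,$$

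where $A(s):\mathfrak p\to U$ is linear and smooth in $s$. By 2.3,

$$Z-V_{c_0}=(u+z(s),0),\qquad z(s)=A(s)s.$$

Let $\mathcal W$ be the finite-dimensional space of maps $w:S\to U$ with $(w(s),0)\in\mathfrak g$. The operator $\operatorname{ad}V_b$ acts on $\mathcal W$ as differentiation along $\pi_sb$. The one-parameter group it generates preserves the supremum norm, so this operator is semisimple with imaginary spectrum. By Lemma 3.1 it is zero. As $b$ is arbitrary, $\mathcal W$ consists of constants. Now

$$[V_b,Z-V_{c_0}]=\big(A(s)b+dz(\pi_sb),\,0\big).$$

Hence $A(s)b+dz(\pi_sb)=Bb$ for a fixed linear map $B:\mathfrak p\to U$. Taking $b=s$ gives $z(s)=Bs$, and then $A(s)b=Bb-B\pi_sb$. With $\iota b=b-Bb$ we obtain

$$\psi(M)=c_0+U+\iota S,\qquad d\psi(V_{a+\iota b})=a+\iota\pi_sb. \tag{3.9}$$

A substitution $x=Cx'$ acts by $C^T$ both on cost vectors and on values of $\psi$. Choose it so that $U$ becomes orthogonal to $\iota\mathfrak p$ and $\iota$ becomes an isometry. By 3.9, the projection 2.4 is then orthogonal. Hence $\gamma(x)T_xM=\nu_x^\perp=T_xM$, and 2.8 holds. ∎

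## 4 Feasible Sets and the Phase Portrait

For integrable $M$ we use the coordinates of Theorem 2.3. The decomposition of $\mathfrak s$ into simple ideals gives $\mathfrak p=\mathfrak p_1\oplus\dots\oplus\mathfrak p_l$ and $S=S_1\times\dots\times S_l$. By an *ovaloid* we mean the smooth, positively curved boundary of a convex body of dimension at least two.

**Theorem 4.1** *If $M$ is integrable, then*

$$M=M_0\times M_1\times\dots\times M_l\subset U\oplus\mathfrak p_1\oplus\dots\oplus\mathfrak p_l,$$

*and $x(u,s)=(x_0(u),x_1(s_1),\dots,x_l(s_l))$. The factors are as follows.*

1. *$M_0$ is an open convex subset of $U$, and is a translate of an affine section of $int(Q)$.*
2. *If the $i$-th simple ideal has real rank one, then $M_i$ is an ovaloid with outer normal $s_i$ at $x_i(s_i)$.*
3. *Otherwise $x_i(s_i)=\lambda_is_i+\mathrm{const}$ with $\lambda_i>0$, so $M_i$ is homothetic to $S_i$.*

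Assertion 3 is a rigidity property of the Gauss map. See [5] for related results on symmetric R-spaces.

**Proof:** By 2.8, the differential of $(u,s)\mapsto x$ is the positive definite operator $\Gamma=\gamma^{-1}$ on $U\oplus T_sS$. In these coordinates $g=\langle\Gamma\cdot,\cdot\rangle$.

Let $b\in\mathfrak p\cap\mathfrak s_0(s)$. The field $V_b$ vanishes at $(u,s)$, and by 2.9 it is a gradient both for $g$ and for the Euclidean metric. Its linear part therefore commutes with $\Gamma$. By 2.7, this linear part is zero on $U$ and equals $\operatorname{ad}b$ on $T_sS\cong\mathfrak s_{-1}$.

Taking $b=s_i$ shows that $\Gamma$ preserves each $T_{s_i}S_i$, and hence also $U$. This gives the product decomposition. For fixed $s$, the set $\{x(u,s):u\in U\}$ is open and closed in a section of $int(Q)$ parallel to $U$. This proves 1.

In rank one, $S_i$ is a sphere of codimension one in $\mathfrak p_i$. Then $M_i$ is a compact embedded hypersurface with normal $s_i$, and the differential of this normal is positive definite. This proves 2.

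Now suppose that the rank is at least two, and work within the $i$-th ideal. Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p_i$ containing $s_i$. Denote the restricted root spaces by $\mathfrak s^\alpha$, and let $\Delta$ be the set of roots with $\alpha(s_i)=-1$. The operator $\Gamma$ commutes with $\operatorname{ad}\mathfrak a$, so it preserves $\mathfrak s^\alpha$ for $\alpha\in\Delta$.

If $\beta(s_i)=0$ and $Y\in\mathfrak s^\beta$, then $Y-\theta Y\in\mathfrak p\cap\mathfrak s_0$ and $Y+\theta Y\in[\mathfrak a,Y-\theta Y]$. Hence $\Gamma$ commutes with $\operatorname{ad}Y$ as well.

Let $\alpha\ne\alpha'$ belong to $\Delta$. Since $\alpha+\alpha'$ is not a root, $(\alpha,\alpha')\ge0$, and $\alpha'-\alpha$ is a root exactly when $(\alpha,\alpha')>0$. In that case take an eigenvector $X\in\mathfrak s^\alpha$ of $\Gamma$, with eigenvalue $\lambda$. The vectors $X$ and $\theta X$ generate a copy of $\mathfrak{sl}_2$, which acts on $\bigoplus_k\mathfrak s^{\alpha'+k\alpha}$. Vectors of positive weight lie in the image of the raising operator, so

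$$\mathfrak s^{\alpha'}=[\mathfrak s^{\alpha'-\alpha},X].$$

Thus $\Gamma=\lambda$ on $\mathfrak s^{\alpha'}$, and by symmetry also on $\mathfrak s^\alpha$.

Since $\mathfrak s_0=[\mathfrak s_{-1},\mathfrak s_1]$, every root belongs to $\pm\Delta$ or is a difference of two nonorthogonal elements of $\Delta$. The root system is irreducible and of rank at least two. Hence $\Delta$ has at least two elements and cannot be split into orthogonal parts. It follows that $dx_i=\lambda\,ds_i$ for a positive function $\lambda$ on $S_i$. Then $d\lambda\wedge ds_i=0$, and $\lambda$ is constant because $\dim S_i\ge2$. ∎

**Proposition 4.2** *Let $M_0$ be a point, or a set $int(Q_0)$ satisfying the standing assumptions. Let $M_1,\dots,M_l$ be ovaloids or symmetric R-spaces. Then their product is integrable for a suitable choice of the inequalities 1.3.*

**Proof:** Condition 2.8 is preserved when one takes products and adds barriers, so we may treat the factors separately. For $M_0$ it holds with $S$ a point.

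A symmetric R-space lies on a sphere $|x|=R$. The single constraint $f=2+R^2-|x|^2$ gives $\psi(x)=x$ on it, and 2.8 follows.

For an ovaloid let $d$ be the signed distance, positive outside. For small $\delta>0$, the function $e^d$ is smooth and has a positive definite Hessian on $\{d>-\delta\}$. Inside the body, replace it by a regularized maximum of $e^d$ and $e^{-\delta/2}+\epsilon|x|^2$, with $\epsilon$ small. This gives a smooth function $h$ with positive definite Hessian on the whole space, equal to $e^d$ near the ovaloid and outside it.

Put $f=1+1/R-h$. On the ovaloid, $\psi$ is then $R$ times the outer unit normal. Thus 2.8 holds when $R$ is the radius of the standardly embedded sphere. ∎

For linear equality constraints all trajectories of $V_c$ approach the optimal value [7, Theorem 2.6]. The next result shows that integrability alone forces almost the same conclusion. Its part concerning $S$ is known [15], [3], and we include a short proof.

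**Theorem 4.3** *Let $M$ be integrable and $c\in R^n$. For all initial points outside a closed subset of $M$ of measure zero, the trajectory of $V_c$ satisfies*

$$\lim_{t\to+\infty}\langle c,x(t)\rangle=\sup_M\langle c,\cdot\rangle .$$

*Every local maximum of $\langle c,\cdot\rangle$ on $M$ is global.*

**Proof:** Write $c=a+b$ and $x=(x_0(u),x'(s))$. The cost is $\langle a,x_0\rangle+\langle b,x'\rangle$, and we treat the two terms separately.

By 2.9, $u(t)=u(0)+ta$. Identify $M_0$ with a section of $int(Q)$, and put $\phi=F-\langle c_0+u(0),\cdot\rangle$ on it. The point $x_0(u(t))$ minimizes $\phi-t\langle a,\cdot\rangle$. Hence for $y\in M_0$ and $t>0$,

$$\langle a,y-x_0(u(t))\rangle\le(\phi(y)-\min\phi)/t .$$

So the first term tends to its supremum.

Give $\mathfrak s$ the scalar product $-\kappa(\cdot,\theta\,\cdot)$. Let $w(s)$ be the exterior product of an orthonormal basis of $\mathfrak s_1(s)$, defined up to sign. Let $\hat b$ be the symmetric operator induced by $\operatorname{ad}b$ on the exterior power. Since $\mathfrak s_1(s)$ is the $\kappa$-orthogonal complement of $\mathfrak q(s)$, formula 2.6 shows that $w(s(t))$ is proportional to $e^{t\hat b}w(s(0))$. Moreover,

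$$\langle\hat bw(s),w(s)\rangle=\operatorname{tr}\big(\operatorname{ad}b_0|_{\mathfrak s_1(s)}\big)=\tfrac12\langle b,s\rangle .$$

Let $\lambda$ be the largest eigenvalue of $\hat b$ whose eigenspace is not orthogonal to all $w(s)$. Then $\langle b,s\rangle\le2\lambda$ on $S$. We have $\langle b,s(t)\rangle\to2\lambda$ unless $w(s(0))$ is orthogonal to that eigenspace. The exceptional points form a proper analytic subset of the connected manifold $S$. By Theorem 4.1, a maximizer of $\langle b,s\rangle$ also maximizes $\langle b,x'(s)\rangle$. This proves the first assertion.

Suppose that $(u,s)$ is a local maximum. Then $a=0$, $b\in\mathfrak s_0(s)$, and $\operatorname{ad}b$ is diagonalizable on $\mathfrak s_{-1}(s)$ with nonpositive eigenvalues. In the chart centered at $s$, equation 2.7 reads $\dot Y=[b,Y]$. Every trajectory in this chart converges to a point of $\ker\operatorname{ad}b$. That subspace consists of critical points, so the cost on it equals the cost at $s$. By the first assertion, this value is the supremum. ∎

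The inequalities used in Proposition 4.2 are nonlinear, and this cannot be avoided.

**Theorem 4.4** *Under the standing assumptions, suppose that all $f_j$ are affine. Then $M$ is integrable if and only if it is the intersection of $int(Q)$ with an affine subspace.*

**Proof:** By Theorems 2.3 and 4.1, we only have to exclude $l\ge1$. Suppose that $l\ge1$, and fix all components of $x$ except the one in $\mathfrak p_1$. Regard the $f_j$ as functions on $\mathfrak p_1$, with gradients $a_j$, and discard the constant ones. Some remain, since $Q$ is bounded.

Let $c_1$ be the $\mathfrak p_1$-component of $c_0$. By 2.8, the vector $\sum a_j/f_j+c_1=-s_1$ is normal to $M_1$ and has constant length. Thus on $M_1$,

$$\sum\ln f_j+\langle c_1,x\rangle=\mathrm{const},\qquad \Big|\sum a_j/f_j+c_1\Big|^2=\mathrm{const}. \tag{4.1}$$

In case 3 of Theorem 4.1, $M_1$ contains a round circle. It corresponds to the orbit of $s_1$ under $e^{t\operatorname{ad}(X+\theta X)}$, where $0\ne X\in\mathfrak s^\alpha$ and $\alpha\in\Delta$. On this circle $f_j=p_j+q_j\cos(t-t_j)$, and some $q_j$ is nonzero because $Q$ contains no plane. So $\prod f_j$ has a complex zero in $t$. But by 4.1 it is the exponential of an entire function, a contradiction.

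In case 2, cut $M_1$ by a two-dimensional plane through an interior point of its convex hull. Choose the plane so that the restrictions of the linear forms $a_j$ are nonzero, and nonproportional $a_j$ have nonproportional restrictions. The second equation in 4.1 is a nontrivial algebraic equation on this plane, since its left side is unbounded near the line $f_1=0$. Hence an arc of the section lies on an irreducible algebraic curve.

Let $\mathcal C$ be the compact Riemann surface of that curve. On $\mathcal C$ the second equation holds, with the scalar product extended bilinearly, and so does

$$\sum df_j/f_j+d\langle c_1,x\rangle=0 .$$

The arc is not a segment, so $f_1$ is nonconstant on $\mathcal C$ and has a zero $\zeta$. Taking residues gives $\sum\operatorname{ord}_\zeta f_j=0$. Hence some $f_j$, and therefore $x$, has a pole at $\zeta$.

If $a_j$ is not proportional to $a_1$, then $f_1,f_j$ are coordinates on the plane, so $f_j$ has a pole at $\zeta$. Thus every $f_j$ vanishing at $\zeta$ is a multiple of $f_1$. Near $\zeta$ we get

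$$\sum a_j/f_j+c_1=k\,a_1/f_1+O(1),\qquad k\ge1 .$$

Since $\langle a_1,a_1\rangle>0$, this contradicts 4.1. ∎

Theorem 2.3 also gives a converse to the results of [15], [4] in which no barrier appears.

**Corollary 4.5** *Let $M$ be a compact connected submanifold of a round sphere in Euclidean space, with the induced metric. If the gradients of the linear functions on $M$ generate a finite-dimensional Lie algebra, then $M$ is invariant under the reflection in each of its affine normal spaces.*

**Proof:** Pass to the affine hull, and write the sphere there as $|x|=R$. For $f=2+R^2-|x|^2$ we have $\psi(x)=x$ on $M$, the metric $g$ is the induced one, and $Z=0$. By 3.9, $M=c_0+\iota S$, and the orthogonal projection onto the tangent space at $c_0+\iota s$ is $\iota\pi_s\iota^{-1}$. The reflection in the normal space therefore corresponds to $1-2\pi_s$, which preserves $S$. ∎

## 5 A Hamiltonian Description

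The phase space of [7] is $int(Q)\times R^n$, with points $(x,v)$ and symplectic form

$$\Omega((\xi_1,\eta_1),(\xi_2,\eta_2))=\langle\gamma(x)\xi_1,\eta_2\rangle-\langle\gamma(x)\xi_2,\eta_1\rangle. \tag{5.1}$$

The functions $h_c=\langle c,v\rangle$ are its action variables. For linear equality constraints, the Marsden–Weinstein quotient is realized as the submanifold

$$TM=\{(x,v):x\in M,\ v\in T_xM\}$$

[7, Theorem 3.7]. This submanifold makes sense for nonlinear constraints as well.

**Proposition 5.1** *For any $M$ satisfying the standing assumptions, $TM$ is a symplectic submanifold. The Hamiltonian fields of $h_c$ and $\langle\psi(x),v\rangle$ on $TM$ project onto $V_c$ and $Z$. Under the Poisson bracket of $TM$, these functions generate a Lie algebra isomorphic to $\mathfrak g$.*

**Proof:** We have $\Omega=-d\vartheta$ with $\vartheta=\langle v,d\psi\rangle$. On $TM$ the form $\vartheta=g(v,dx)$ is the pullback of the Liouville form under the isomorphism $TM\to T^*M$ defined by $g$. So $TM$ is symplectic.

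For a vector field $X$ on $M$, the function $h_X=g(X,v)$ generates the cotangent lift of $X$, and $\{h_X,h_Y\}=-h_{[X,Y]}$. The map $X\mapsto h_X$ is injective. It sends $V_c$ to $h_c$ and $Z$ to $\langle\psi(x),v\rangle$. ∎

Thus Theorem 2.3 lists all constraints for which this Poisson algebra is finite-dimensional. It was suggested in [7] that the Hamiltonian $\langle v,v\rangle/2$ be used for nonlinear constraints. On integrable manifolds its flow can be written down.

**Theorem 5.2** *Let $M$ be integrable, use the variables of Theorem 2.3, and put $\Sigma=U+S$. Identify $T\Sigma$ with $T^*\Sigma$ by the Euclidean metric. Then $(x,v)\mapsto(\psi(x)-c_0,v)$ is a symplectic diffeomorphism of $TM$ onto $T\Sigma$. It carries the flow of $\langle v,v\rangle/2$ to the geodesic flow. For $v(0)=a+b\in U\oplus T_{s(0)}S$, the solution is*

$$u(t)=u(0)+ta,\qquad s(t)=e^{t\operatorname{ad}[b,s(0)]}s(0). \tag{5.2}$$

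**Proof:** By 2.8 the map is a diffeomorphism onto $T\Sigma$. It carries $\vartheta$ to the Liouville form and $\langle v,v\rangle/2$ to the kinetic energy.

Put $A=[b,s(0)]\in\mathfrak k$. The curve $s(t)$ in 5.2 has initial velocity $[A,s(0)]=b$. Its initial acceleration $[A,b]$ is fixed by $\sigma_{s(0)}$, hence is normal to $S$. By equivariance the acceleration is normal for all $t$, so the curve is a geodesic. ∎

**Remark 5.3** If $b\ne0$, the curve $s(t)$ in 5.2 is quasi-periodic and has no limit. So in these variables the quadratic Hamiltonian does not optimize over the nonlinear factors. The optimizing flows are those of the Hamiltonians $h_c$. For linear constraints the two give the same curves in $M$.

## 6 Concluding Remarks

The proofs of Theorems 2.3, 4.1 and 4.3 use only a few properties of $F$. It is smooth on a bounded open convex set, tends to $+\infty$ at the boundary, has a positive definite Hessian, and satisfies 2.2. These theorems therefore hold for every $C^\infty$ self-concordant barrier of a bounded domain. For example, for $0<\tau<1$ the manifold $\tau\,SO(k)$ is integrable relative to $-\ln\det(I-X^TX)$, because $\psi$ is a constant multiple of $X$ on it.

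Boundedness cannot be dropped. On the hyperbola $x=(e^t,e^{-t})$ with the barrier $-\ln x_1-\ln x_2$, we have $Z=0$ and $V_c=\frac12(c_1e^t-c_2e^{-t})\partial_t$. These fields generate a three-dimensional algebra.

The centering field cannot be dropped from Definition 2.1 either. Take any admissible $Q\subset R^3$, put $\tau(t)=(1,\cos t,\sin t)$, and solve

$$\dot x=\tau(t)/\langle\gamma(x)\tau(t),\tau(t)\rangle .$$

Here $g(\dot x,\dot x)=\dot x_1>0$, so the solution exists for all $t$, as in Proposition 2.2. Since $|\dot x|=\sqrt2\,\dot x_1$, it has limits as $t\to\pm\infty$. These lie on the boundary of $Q$, for otherwise $\dot x_1$ would stay bounded away from zero. The curve is therefore an admissible manifold $M$.

On this curve the fields $V_c=\langle c,\tau(t)\rangle\partial_t$ span a three-dimensional Lie algebra. The coordinate $x_2$ has a strict local extremum at every zero of $\cos t$, and it converges as $t\to+\infty$. Hence at least one of the costs $\pm x_2$ has infinitely many local maxima that are not global.

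For compact $M$ we have not determined what happens when only the fields $V_c$ are required to generate a finite-dimensional algebra. Our results cover that question when $M$ lies in a level set of the barrier, since then $Z=0$.
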